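\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\spd}{spd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\TV}{TV}

\title{The Sample Complexity of Replicable PAC Learning\\ for Every Hypothesis Class}
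\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The sample complexity of replicable realizable PAC learning is known in the worst case over classes of a given size, but for an individual class the known bounds can be arbitrarily far apart. We introduce the \emph{spectral dimension} $\spd(\cH)$, which measures how quickly a random walk on realizable samples escapes from every classifier. For every class with at least three hypotheses on a countable domain, we show that the sample complexity of $\rho$-replicable learning with error $\eps$ and failure probability $\delta$ is
\[
\frac{\spd(\cH)}{\eps\rho^2}+\frac{\log(1/\delta)}{\eps},
\]
up to a factor $O(\log^2(1/\eps))$ that does not depend on the class. We also prove a direct sum theorem: up to a universal constant, $\sqrt{\spd}$ is additive. At fixed accuracy, learning $d$ independent copies of any such class therefore costs $\Theta(d^2)$ times as many samples as learning one.
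\end{abstract}

\section{Introduction}
Two research groups that run the same learning algorithm on independently collected data would like to arrive at the same model. Impagliazzo, Lei, Pitassi and Sorrell~\cite{ILPS} turned this wish into a formal requirement, in which the groups share their random bits but not their data.

We study this requirement for binary classification in the realizable setting. Let $\cX$ be a finite or countable domain and let $\cH\subseteq\{0,1\}^\cX$ be a nonempty hypothesis class. An \emph{example} is an element of $\cZ=\cX\times\{0,1\}$. A sequence of examples, or a distribution over examples, is \emph{realizable} if some member of $\cH$ is correct on every example that occurs in it. A \emph{classifier} is any function $h\in\{0,1\}^\cX$, and its error is $\er_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$.

\begin{definition}[Replicable learner~\cite{ILPS}]
An algorithm $\cA$ that maps $n$ examples and a random seed $r$ to a classifier is a \emph{$\rho$-replicable $(\eps,\delta)$-learner} for $\cH$ if, for every realizable $\cD$ and independent $S,S'\sim\cD^n$,
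\[
\Pr_{S,S',r}[\cA(S;r)\ne\cA(S';r)]\le\rho
\qquad\text{and}\qquad
\Pr_{S,r}[\er_\cD(\cA(S;r))>\eps]\le\delta .
\]
We write $n_\cH(\eps,\delta,\rho)$ for the least $n$ for which such a learner exists.
\end{definition}

Without replicability, one number describes every nontrivial class: the sample complexity is $\Theta((\VC(\cH)+\log(1/\delta))/\eps)$~\cite{BEHW,EHKV,Hanneke}. With replicability, a class is learnable exactly when its Littlestone dimension is finite~\cite{ABLMM,BGH}, but the quantitative results concern the worst class of a given kind. Bun et al.~\cite{BGH} gave a learner whose sample complexity is quadratic in $\log|\cH|$. Larsen, Mathiasen, Pabbaraju and Svendsen~\cite{LMPS} proved a lower bound close to $(\log|\cH|)^{3/2}$ for one family of classes, by a spectral analysis of a random walk, and asked for the exact sample complexity. Zhang~\cite{Zhang} then showed that the worst case over classes of a given size is $\Theta(\log^2|\cH|/(\eps\rho^2)+\log(1/\delta)/\eps)$, and that every class needs $\Omega((\VC(\cH)-1)^2/(\eps\rho^2))$ samples. The private learner of Moran and Yan~\cite{MY}, combined with~\cite{BGH}, gives an upper bound nearly quadratic in the Littlestone dimension.

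None of these parameters gives the answer for an individual class. Thresholds on $N$ points have VC dimension one and Littlestone dimension about $\log_2N$, while their replicable sample complexity is polynomially related to $\log^*N$~\cite{ALMM,KLMNS,BGH}.

\subsection{Main Results}
Our main result identifies a parameter that does give the answer. It is defined by a random walk on realizable sequences that changes one example at a time.

\begin{definition}[Spectral dimension]\label{def:spd}
An \emph{ensemble} for $\cH$ consists of weights $p_1,\dots,p_m>0$ that sum to one and a finitely supported distribution $\mu$ over realizable sequences $S=((x_i,y_i))_{i=1}^m$. For a classifier $h$ and a real function $f$ on sequences, let
\[
\er_S(h)=\sum_{i=1}^mp_i\,\one\{h(x_i)\ne y_i\},
\qquad
\cE(f)=\sum_{i=1}^m\frac1{p_i}\E_{S\sim\mu}\big[\Var(f(S)\mid S_{-i})\big],
\]
where $S_{-i}$ is $S$ without its $i$'th entry. For $\lambda\ge0$, the ensemble is \emph{$\lambda$-expanding} if
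\begin{equation}\label{eq:expanding}
\cE(f)\ \ge\ \lambda\E_{S\sim\mu}\Big[f(S)^2\big(\tfrac14-\er_S(h)\big)\Big]
\qquad\text{for all $h$ and all $f$.}
\end{equation}
The \emph{spectral dimension} $\spd(\cH)$ is the supremum of all $\lambda$ for which $\cH$ has a $\lambda$-expanding ensemble.
\end{definition}

Here $\cE$ is the quadratic form of the Laplacian of the walk that resamples entry $i$, given the others, at rate $1/p_i$. Condition~\eqref{eq:expanding} is a lower bound on the smallest eigenvalue of this Laplacian plus a diagonal matrix. It implies that the walk leaves the set $\{S:\er_S(h)\le1/8\}$ at rate at least $\lambda/8$, whichever classifier $h$ we choose. The definition involves neither a learner nor a sample size.

The simplest ensemble is a single point with a uniformly random label. If $f$ takes the value $a$ on the label predicted by $h$ and $b$ on the other label, then for $\lambda=4/3$ the two sides of~\eqref{eq:expanding} differ by
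\begin{equation}\label{eq:onepoint}
\frac{(a-b)^2}4-\frac{a^2-3b^2}6=\frac{(a-3b)^2}{12}\ge0 .
\end{equation}
Hence $\spd(\cH)\ge4/3$ whenever $|\cH|\ge2$. Our first theorem says that every expanding ensemble is an obstruction to replicable learning.

\begin{restatable}[Replicable Learning Lower Bound]{theorem}{lowerbound}\label{thm:lower}
There is a universal constant $c_0>0$ such that for every class with $|\cH|\ge3$ and all $0<\eps,\delta,\rho\le c_0$,
\[
n_\cH(\eps,\delta,\rho)=\Omega\left(\frac{\spd(\cH)}{\eps\rho^2}+\frac{\log(1/\delta)}\eps\right).
\]
\end{restatable}

The second theorem says that there are no other obstructions.

\begin{restatable}[Replicable Learning Upper Bound]{theorem}{upperbound}\label{thm:upper}
For every class $\cH$ and all $0<\eps,\delta,\rho\le1/2$,
\[
n_\cH(\eps,\delta,\rho)=O\left(\frac{\spd(\cH)\log^2(1/\eps)}{\eps\rho^2}+\frac{\log(1/\delta)}\eps\right).
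\]
\end{restatable}

At any fixed accuracy, the two bounds match up to a constant, simultaneously for all classes. Thus a spectral argument, which was used in~\cite{LMPS} for one instance, can always prove the optimal lower bound.

The dimension also makes new lower bounds easy to obtain. Given classes $\cH_1,\dots,\cH_d$ on disjoint domains, their \emph{direct sum} $\cH_1\oplus\dots\oplus\cH_d$ consists of the functions on the union of the domains whose restriction to the $j$'th domain lies in $\cH_j$ for every $j$. The VC dimension is additive under direct sums. For replicable learning, the additive quantity is the square root of the dimension.

\begin{restatable}[Direct Sum]{theorem}{directsum}\label{thm:sum}
There is a universal constant $C$ such that for all $d$ and all classes $\cH_1,\dots,\cH_d$,
\[
\sum_{j=1}^d\sqrt{\spd(\cH_j)}\ \le\ \sqrt{\spd(\cH_1\oplus\dots\oplus\cH_d)}\ \le\ C\sum_{j=1}^d\sqrt{\spd(\cH_j)} .
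\]
\end{restatable}

So, for fixed $\eps,\delta\le c_0$ and any $\rho\le c_0$, taking $d$ copies of \emph{any} class with at least three hypotheses multiplies the sample complexity by $\Theta(d^2)$. A shattered set is a direct sum of single points, so~\eqref{eq:onepoint} gives
\begin{equation}\label{eq:vc}
\spd(\cH)\ge\tfrac43\VC(\cH)^2 .
\end{equation}
The lower bound of~\cite{Zhang} is therefore the case of the smallest possible summand. With other summands, the quadratic factor multiplies the cost of the summand, as in the next example.

\begin{corollary}\label{cor:halfspaces}
For $0<\eps,\delta,\rho\le c_0$ and sufficiently large $N$, replicably learning halfspaces, or axis-parallel boxes, over $\{0,\dots,N\}^d$ requires
\[
\Omega\left(\frac{d^2}{\eps\rho^2}\cdot\frac{\log^*N}{\log\log^*N}\right)
\]
samples.
\end{corollary}

\paragraph{Open Problems.}
We do not know whether the factor $\log^2(1/\eps)$ can be removed. Nor do we determine how large $\spd(\cH)$ can be for a finite class of bounded VC dimension. The classes of Stemmer and Tsfadia~\cite{ST} show that it can be nearly $\log\log\log|\cH|$, and it would be very interesting to know whether it is always polynomial in $\log\log|\cH|$.

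\subsection{Further Related Work}
For differential privacy, the question of a class-by-class description is studied in the recent preprints~\cite{Growth,PrivatePAC}, and Dharangutte and Sanyal~\cite{DS} prove lower bounds that add up over independently packed classes. The general reductions between privacy and replicability lose a square~\cite{BGH}, so results about privacy do not determine $n_\cH$. Banihashem et al.~\cite{BBE} study the composition of replicable algorithms, which is the closest prior work to the upper bound in Theorem~\ref{thm:sum}. Quadratic lower bounds were known for many copies of particular problems, such as estimating the bias of a coin~\cite{BGH,HIKLY}. Our learners do not know the marginal distribution. If it is known, then the exponent $3/2$ of~\cite{LMPS} is the correct one in the worst case~\cite{Zhang}.

Our proofs build on several existing ideas. The link between replicability and isoperimetry is due to Hopkins et al.~\cite{HIKLY}. Zhang~\cite{Zhang} parametrizes realizable distributions by the square roots of their masses, and analyzes a learner through the Hellinger distance caused by deleting one example. Turning close output distributions into equal outputs by correlated sampling is standard~\cite{BGH,KKMV}. Working with square roots of probabilities, so that the costs of independent copies add in squares, goes back to work on parallel repetition~\cite{Raz,BHHRRS}. Replicable boosting was developed in~\cite{ILPS,LMS}, and we use Freund's boost-by-majority algorithm~\cite{Freund}.

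\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. Hidden constants are universal unless stated otherwise. If no weights are specified, $\er_S$ uses uniform weights. The point mass at $z$ is $\delta_z$. Passing to a subclass or restricting the domain cannot increase $\spd$, and $\spd(\cH)$ is the supremum of $\spd$ over the restrictions of $\cH$ to finite sets.

We use the following standard facts.
\begin{itemize}
\item[(F1)] Distributions $P,Q$ with affinity $B=\sum_z\sqrt{P(z)Q(z)}$ satisfy $\TV(P,Q)^2\le1-B^2$. Affinity is multiplicative over products, and so $\TV(P^n,Q^n)\le\sqrt n\,\|\sqrt P-\sqrt Q\|$.
\item[(F2)] (Pisier~\cite{Pisier}.) If $F:\R^k\to\R$ is Lipschitz and $g$ is a standard Gaussian vector, then $\E|F(g)-\E F(g)|\le\sqrt{\pi/2}\,\E\|\nabla F(g)\|$.
\item[(F3)] (Efron--Stein~\cite{BLM}.) Let $S,S'\sim\cD^n$ be independent. If $G,G_1,\dots,G_n$ are bounded vector-valued functions and $G_i$ does not depend on the $i$'th example, then
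\[
\E\|G(S)-G(S')\|^2\le2\sum_i\E\|G(S)-G_i(S)\|^2 .
\]
\item[(F4)] (Correlated sampling~\cite{Holenstein}.) With a shared seed one can sample from every distribution on a finite set, in such a way that the samples from $P$ and $Q$ differ with probability at most $2\TV(P,Q)$. If $P(a)=G_a^2$ and $Q(a)=(G_a')^2$ for unit vectors $G,G'$, then this is at most $2\|G-G'\|$.
\item[(F5)] Nonzero vectors satisfy $\big\|F/\|F\|-F'/\|F'\|\big\|\le2\|F-F'\|/\|F\|$.
\end{itemize}

\section{Technical Overview}
All three proofs pass through an idealized learner that sees the distribution itself. Describe a distribution by the vector $u$ of the square roots of its masses. A \emph{smooth learner} maps $u$ to the vector of the square roots of its output probabilities. Its \emph{energy} is the largest squared Frobenius norm of the derivative of this map. Energies add when smooth learners are run one after another. We show that the spectral dimension, the least energy of an accurate smooth learner, and the replicable sample complexity at constant parameters are all within constant factors of each other.

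\subsection{Lower Bound}
Let $\cA$ be a $\rho$-replicable learner with error $\eps$ that uses $n$ samples.

\paragraph{Step 1.} We first obtain a learner with constant error and constant disagreement that uses only $k\approx\eps\rho^2n$ samples. It gives its $k$ examples random masses of order $\eps/k$ and runs $\cA$ on the resulting distribution. Two independent samples can be placed in one Gaussian space $\R^k$, where the sign of coordinate $i$ selects which of the two $i$'th examples is present. Replicability bounds the surface area of the partition of this space by the outputs of $\cA$, and the bound is $O(\rho\sqrt{\eps n/k})$. If it is small, then one output occupies almost the whole space.

\paragraph{Step 2.} For a fixed seed, the probability of each output is an $O(\sqrt k)$-Lipschitz function of $u$. At most one output is likely at any $u$. Keeping only this output gives a smooth learner of energy $O(k)$.

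\paragraph{Step 3.} We use the coordinates of the smooth learner as test functions in~\eqref{eq:expanding}. A step of the walk can be carried out continuously, by lowering the mass of an example to zero, replacing the example, and raising the mass again. If the masses are random, one bound on the gradient controls the steps in all $m$ positions \emph{together}. This gives $\spd(\cH)=O(k)$, with no loss depending on $m$.

\subsection{Upper Bound}
Suppose that no ensemble is $\lambda$-expanding. Then every distribution on realizable samples of size $k$ has a pair $(h,f)$ that violates~\eqref{eq:expanding}. A separating hyperplane argument combines these pairs into one family that works for all samples at once. The learner outputs $h$ with probability proportional to $f(S)^2$. By the Efron--Stein inequality, two of its runs can be made to agree once $k\gg\lambda$.

This learner has error about $1/4$. We make it smooth as in Step 2, boost it, and evaluate the boosted learner on a randomly weighted sample. For a direct sum, we give the $j$'th summand an additive error budget $\eta_j$, which costs energy $O(\spd(\cH_j)/\eta_j)$. The best budgets are proportional to $\sqrt{\spd(\cH_j)}$. The same proportions, used as weights in a product of ensembles, give the matching lower bound.

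\section{Proof of the Lower Bound}\label{sec:lower}
This section is devoted to the following theorem.
\lowerbound*
In the definitions and lemmas of this section and the next, $\cX$ is finite. A learner with a fixed sample size is then a distribution over finitely many maps, so we may assume that its seed takes finitely many values.

\begin{definition}[Agreeing learner]
Let $\cB$ be an algorithm that takes $k$ examples and a seed, and that may also use private coins. We call it \emph{$(\alpha,\gamma)$-agreeing} for $\cH$ if, for every realizable $\cD$, its expected error is at most $\alpha$ and two runs differ with probability at most $\gamma$. The two runs share the seed and have independent samples and private coins.
\end{definition}

Agreement implies generalization. If two runs on independent $S,S'\sim\cD^k$ differ with probability at most $\gamma$, then
\begin{equation}\label{eq:gen}
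\E[\er_\cD(\cB(S))]=\E[\er_{S'}(\cB(S))]\le\E[\er_{S'}(\cB(S'))]+\gamma .
\end{equation}

We view $u\in\R^\cZ$ as the measure that gives mass $u_z^2$ to the example $z$. We call $u$ \emph{realizable} if $\|u\|\le1$ and its support is realizable, and we put $\er_u(h)=\sum_{(x,y):\,h(x)\ne y}u_{(x,y)}^2$.

\begin{definition}[Smooth learner]
The \emph{energy} of a $C^1$ map $F:\R^\cZ\to\R^A$, where $A$ is finite, is $\sup_{\|u\|\le1}\sum_{a\in A}\|\nabla F_a(u)\|^2$. A \emph{smooth learner} is a $C^1$ map $\Psi:\R^\cZ\to\R^A$ with $\|\Psi(u)\|=1$ for all $u$, together with a classifier $h_a$ for each $a\in A$. Its \emph{loss} at $u$ is $\sum_a\Psi_a(u)^2\er_u(h_a)$.
\end{definition}

We think of $\Psi$ as drawing the outcome $a$ with probability $\Psi_a(u)^2$. Multiplying the coordinates of its input by fixed numbers in $[0,1]$ does not increase its energy. Smooth learners can also be run in sequence.

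\begin{lemma}[Composition]\label{lem:compose}
Let $\Psi$ be a smooth learner of energy at most $J$. For each outcome $a$, let $\Psi^a$ be a smooth learner of energy at most $J'$. Then $(\Psi_a\Psi^a_b)_{a,b}$ is a unit vector at every $u$ and has energy at most $J+J'$.
\end{lemma}
\begin{proof}
The first claim is clear. Differentiating $\sum_b(\Psi^a_b)^2=1$ gives $\sum_b\Psi^a_b\nabla\Psi^a_b=0$. The cross terms therefore vanish, and
\[
\sum_{a,b}\|\nabla(\Psi_a\Psi^a_b)\|^2=\sum_a\|\nabla\Psi_a\|^2+\sum_a\Psi_a^2\sum_b\|\nabla\Psi^a_b\|^2\le J+J'.\qedhere
\]
\end{proof}

The next three lemmas correspond to the three steps of the overview. A random pair $(S,S')$ of sequences of length $k$ is \emph{swap-invariant} if exchanging their $i$'th entries preserves the joint distribution, for every $i$.

\begin{lemma}[Shrinking the sample]\label{lem:shrink}
Suppose that $\cH$ has a $\rho$-replicable $(\eps,\delta)$-learner with $n$ samples. Let $z_0\in\cZ$, $k\ge1$ and $0<\tau\le1$, and assume that $\kappa:=\eps/\tau^3\le1/2$. Then there is an algorithm $\cB$, taking $k$ examples, a seed and private coins, with the following properties.
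\begin{enumerate}
\item If $(z_0,S)$ is realizable, then $\E[\er_S(\cB(S))]\le\delta+2\tau$.
\item If $(S,S')$ is swap-invariant and $(z_0,S)$ is almost surely realizable, then runs of $\cB$ on $S$ and $S'$ with a shared seed differ with probability at most $10\rho+30\rho\sqrt{\kappa n/k}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Smoothing]\label{lem:smooth}
Suppose that $\cH$ has an $(\alpha,\gamma)$-agreeing learner with $k\ge1$ samples. Then for every $\eta>0$ there is a smooth learner of energy at most $10^4k/\eta$ whose loss at every realizable $u$ is at most $(\frac54\alpha+20\gamma)\|u\|^2+\eta$.
\end{lemma}

\begin{lemma}[Test functions]\label{lem:test}
If a smooth learner of energy $J$ has loss at most $10^{-3}$ at every realizable $u$, then $\spd(\cH)\le20J$.
\end{lemma}

We first deduce the theorem and then prove the lemmas in turn.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
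Let $\tau=10^{-5}$, $c_0=\tau^3/2$ and $\kappa=\eps/\tau^3$. Then $\kappa\le1/2$, $\delta\le\tau$ and $10\rho\le\tau/2$. Suppose that there is a learner with $n$ samples. Restricting its outputs gives a learner for every restriction of $\cH$. We may therefore assume that $\cX$ is finite.

Among three hypotheses, some two are not complementary. They agree on an example $z_0$ and differ at a point $x_1$. In this situation the bound $n=\Omega(\log(1/\delta)/\eps)$ holds even without replicability~\cite{BEHW}. Now apply Lemma~\ref{lem:shrink} with this $z_0$ and $k=1$, and let $(S,S')$ be the examples $(x_1,0)$ and $(x_1,1)$ in random order. By the first part, the two outputs differ at $x_1$ with probability at least $1-6\tau$. The second part then gives $30\rho\sqrt{\kappa n}\ge1/2$, that is,
\begin{equation}\label{eq:constant}
\eps\rho^2n=\Omega(1).
\end{equation}

For $y\in\{0,1\}$, let $\cH^y=\{h\in\cH:h(x_1)=y\}$. Apply Lemma~\ref{lem:shrink} again, this time with $z_0=(x_1,y)$ and $k=\lceil3600\rho^2\kappa n/\tau^2\rceil$. By~\eqref{eq:constant}, $k=O(\eps\rho^2n)$. Two independent samples form a swap-invariant pair, so by~\eqref{eq:gen} we obtain a $(4\tau,\tau)$-agreeing learner for $\cH^y$. Lemma~\ref{lem:smooth} with $\eta=\tau$ turns it into a smooth learner $\Psi^y$ of energy $O(k)$, whose loss is at most $26\tau$ at every $u$ that is realizable by $\cH^y$.

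It remains to combine $\Psi^0$ and $\Psi^1$. Fix a $C^1$ function $\psi:\R\to[0,\pi/2]$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[\tau,\infty)$. Draw $h^0$ from $\Psi^0$ and $h^1$ from $\Psi^1$. Then choose $h^0$ or $h^1$ according to the unit vector $(\cos\psi(\Delta),\sin\psi(\Delta))$, where $\Delta=\er_u(h^0)-\er_u(h^1)$. This last step has energy $O(1)$, because $\|\nabla\Delta\|\le2$ on the unit ball. The chosen classifier has error at most $\min\{\er_u(h^0),\er_u(h^1)\}+\tau$.

By Lemma~\ref{lem:compose}, the combined learner has energy $O(k)$. Its loss is at most $27\tau\le10^{-3}$ at every $u$ that is realizable by $\cH$. Lemma~\ref{lem:test} now gives $\spd(\cH)=O(k)=O(\eps\rho^2n)$.
\end{proof}

\subsection{Shrinking the Sample}
\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Let $\cA$ be the given learner. For $S=(z_1,\dots,z_k)$ and $g\in\R^k$, put $t_i=\min\{|g_i|,1\}$ and
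\[
\cD_{S,g}=\frac\kappa k\sum_{i=1}^kt_i^2\,\delta_{z_i}+\Big(1-\frac\kappa k\sum_{i=1}^kt_i^2\Big)\delta_{z_0}.
\]
On input $S$ and seed $r$, the algorithm $\cB$ privately draws a standard Gaussian vector $g$ and then $n$ examples from $\cD_{S,g}$. It runs $\cA$ on these examples with seed $r$.

\paragraph{Part 1.} Every classifier $h$ satisfies
\[
\er_S(h)\le\frac{|\{i:t_i<\tau\}|}k+\frac{\er_{\cD_{S,g}}(h)}{\kappa\tau^2}.
\]
The first term has expectation at most $\tau$. Except with probability $\delta$, the output of $\cA$ makes the second term at most $\eps/(\kappa\tau^2)=\tau$. Since $\er_S\le1$ always, the first claim follows.

\paragraph{Part 2.} Fix $S$ and $S'=(z_1',\dots,z_k')$ in the support of the pair. For $g\in\R^k$, let $S^g$ have $i$'th entry $z_i$ if $g_i\ge0$ and $z_i'$ otherwise, and put $Q_g=\cD_{S^g,g}$. By swap-invariance, every $Q_g$ is realizable.

The distribution $Q_g$ is the image, under a fixed map, of a distribution on $2k+1$ points whose vector of square roots is $(w,\sqrt{1-\|w\|^2})$. Here $w\in\R^{2k}$ has the entries $\sqrt{\kappa/k}\,\min\{\max\{\pm g_i,0\},1\}$. The map $g\mapsto w$ is $\sqrt{\kappa/k}$-Lipschitz. Also $\|w\|^2\le1/2$, and $\sqrt{1-\|w\|^2}$ is $1$-Lipschitz on this ball. By (F1), the function
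\[
P_{r,h}(g)=\Pr_{T\sim Q_g^n}[\cA(T;r)=h]
\]
is therefore $L$-Lipschitz, with $L=\sqrt{2\kappa n/k}$.

Let the \emph{mode} of $(r,g)$ be a classifier maximizing $P_{r,h}(g)$, with ties broken by a fixed rule. For every $g$, replicability on $Q_g$ gives
\begin{equation}\label{eq:mode}
\E_r\Big[1-\max_hP_{r,h}(g)\Big]\le\E_r\Big[1-\sum_hP_{r,h}(g)^2\Big]\le\rho .
\end{equation}
Call $(r,g)$ \emph{unsettled} if $\max_hP_{r,h}(g)<3/4$. By~\eqref{eq:mode}, for each $g$ this has probability at most $4\rho$ over $r$.

Let $F_{r,h}$ be the function $4P_{r,h}-2$, truncated to $[0,1]$. Its gradient, where it exists, vanishes unless $1/2<P_{r,h}(g)<3/4$. At a given $(r,g)$ this condition holds for at most one $h$, and only if $(r,g)$ is unsettled. For a standard Gaussian $g$, (F2) thus yields
\begin{equation}\label{eq:poincare}
\E_{r,g}\sum_h\Big|F_{r,h}(g)-\E_gF_{r,h}(g)\Big|\le\sqrt{\pi/2}\cdot4L\cdot4\rho\le21L\rho .
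\end{equation}

Now let $g,g'$ be standard Gaussian vectors whose absolute values are independent and whose signs are opposite in every coordinate. If neither $(r,g)$ nor $(r,g')$ is unsettled and their modes differ, then $\sum_h|F_{r,h}(g)-F_{r,h}(g')|=2$. By~\eqref{eq:poincare} and the triangle inequality, this sum has expectation at most $42L\rho$. So the modes differ with probability at most $8\rho+21L\rho$. Using~\eqref{eq:mode} once for each run, we see that runs of $\cA$ on $Q_g$ and $Q_{g'}$ differ with probability at most
\[
10\rho+21L\rho\le10\rho+30\rho\sqrt{\kappa n/k}.
\]

Finally, average over $(S,S')$. By swap-invariance, $(S^g,S^{g'})$ has the same distribution as $(S,S')$, and it is independent of the absolute values of $g$ and $g'$. The two runs of $\cA$ are therefore distributed exactly as the two runs of $\cB$.
\end{proof}

\subsection{Smoothing an Agreeing Learner}
\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
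Let $\cB$ be the agreeing learner, defined arbitrarily on samples that are not realizable, and let $q_r$ be the probability of the seed $r$. Put $M=25k/\eta$. Given $u$, draw independently for each $z$ a Poisson number of copies of $z$, with mean $Mu_z^2$. If there are fewer than $k$ examples in total, output nothing. Otherwise, put the examples in random order and run $\cB$ with seed $r$ on the first $k$ of them. Let $\Phi_{r,h}(u)$ be the probability that the output is $h$.

The function $\Phi_{r,h}$ is $e^{-M\|u\|^2}$ times an everywhere convergent power series, so it is $C^1$. The Poisson counts for $u$ and $u'$ have affinity $\exp(-\frac M2\sum_z(|u_z|-|u_z'|)^2)$. By (F1), $\|\nabla\Phi_{r,h}\|\le\sqrt M$.

Choose a $C^1$ function $\varphi:[0,1]\to[0,\pi/2]$ that equals $0$ on $[0,0.8]$ and $\pi/2$ on $[0.9,1]$, with $|\varphi'|\le20$. Define
\[
\Psi_{r,h}=\sqrt{q_r}\,\sin\varphi(\Phi_{r,h}),
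\qquad
\Psi_{r,\perp}=\sqrt{q_r}\,\cos\Big(\sum_h\varphi(\Phi_{r,h})\Big).
\]
Attach $h$ to the outcome $(r,h)$ and an arbitrary classifier to $(r,\perp)$. For each $r$ and $u$, at most one $h$ has $\Phi_{r,h}(u)\ge0.8$. For all other $h$, both $\varphi(\Phi_{r,h})$ and its gradient vanish at $u$. Hence $\|\Psi(u)\|=1$, and the energy is at most $\sum_rq_r\cdot20^2M=10^4k/\eta$.

Let $u$ be realizable. If $\|u\|^2\le\eta$, then the loss is at most $\eta$. Otherwise let $\cD(z)=u_z^2/\|u\|^2$, and let $P_{r,h}$ be the probability that $\cB$ outputs $h$ on a sample from $\cD^k$ with seed $r$. The total number of Poisson examples has mean at least $25k$. By Chebyshev's inequality, it is at least $k$ with probability at least $0.95$. Therefore
\[
0.95\,P_{r,h}\le\Phi_{r,h}(u)\le P_{r,h}.
\]

If $\Psi_{r,h}(u)\ne0$, then $P_{r,h}>0.8$. So $\Psi_{r,h}(u)^2\le\frac54q_rP_{r,h}$, and the outcomes $(r,h)$ contribute at most $\frac54\alpha\|u\|^2$ to the loss. If $\Psi_{r,\perp}(u)\ne0$, then $\max_hP_{r,h}<0.95$, so two runs with seed $r$ differ with probability more than $1/20$. Such seeds have total probability at most $20\gamma$. Hence the outcomes $(r,\perp)$ contribute at most $20\gamma\|u\|^2$.
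\end{proof}

\subsection{From Energy to the Random Walk}
Fix weights $p_1,\dots,p_m>0$ that sum to one. For $S=(z_1,\dots,z_m)$ and $\theta\in[0,1]^m$, define $u(S,\theta)\in\R^\cZ$ by
\[
u(S,\theta)_z=\Big(\sum_{i:\,z_i=z}p_i\theta_i^2\Big)^{1/2}.
\]
This vector has norm at most one, and it is realizable if $S$ is. Let $\theta^{(i)}$ be $\theta$ with its $i$'th coordinate set to zero. Note that $u(S,\theta^{(i)})$ does not depend on $z_i$.

\begin{lemma}[Random masses]\label{lem:masses}
Let $F$ be a $C^1$ map of energy at most $J$, and let $\theta$ be uniform on $[0,1]^m$. Then for every $S$,
\[
\sum_{i=1}^m\frac1{p_i}\E_\theta\big\|F(u(S,\theta))-F(u(S,\theta^{(i)}))\big\|^2\le J .
\]
\end{lemma}
\begin{proof}
Let $G(\theta)=F(u)$ with $u=u(S,\theta)$. This function is continuous on $[0,1]^m$. In the interior of the cube we have $\partial_iG=(p_i\theta_i/u_{z_i})\,\partial_{z_i}F(u)$. Grouping the indices by their example gives
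\[
\sum_i\frac1{p_i}\|\partial_iG\|^2=\sum_{z:\,u_z>0}\|\partial_zF(u)\|^2\sum_{i:\,z_i=z}\frac{p_i\theta_i^2}{u_z^2}\le J .
\]
By Cauchy--Schwarz, $\|G(\theta)-G(\theta^{(i)})\|^2$ is at most the integral of $\|\partial_iG\|^2$ over the $i$'th coordinate in $[0,1]$, with the other coordinates fixed. Its expectation is thus at most $\E_\theta\|\partial_iG\|^2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $\Psi$ be the smooth learner and let $(p,\mu)$ be a $\lambda$-expanding ensemble. For each $\theta$ and each outcome $a$, apply~\eqref{eq:expanding} to the classifier $h_a$ and the function $f(S)=\Psi_a(u(S,\theta))$. Since $\Psi_a(u(S,\theta^{(i)}))$ is a function of $S_{-i}$,
\[
\E_S[\Var(f(S)\mid S_{-i})]\le\E_S\big[\big(\Psi_a(u(S,\theta))-\Psi_a(u(S,\theta^{(i)}))\big)^2\big].
\]
Sum over $a$, average over a uniform $\theta$, and use Lemma~\ref{lem:masses} and $\|\Psi\|=1$. This gives
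\[
J\ \ge\ \lambda\Big(\frac14-\E_{S,\theta}\sum_a\Psi_a(u(S,\theta))^2\er_S(h_a)\Big).
\]
Every classifier satisfies $\er_S(h)\le\sum_ip_i\one\{\theta_i<0.1\}+100\er_{u(S,\theta)}(h)$. The last expectation is therefore at most $0.1+100\cdot10^{-3}=0.2$. We conclude that $\lambda\le20J$.
\end{proof}

\section{Proof of the Upper Bound}\label{sec:upper}
We now construct a learner from the absence of expanding ensembles.
\upperbound*
We may assume that $|\cH|\ge2$ and that $\spd(\cH)$ is finite. By~\eqref{eq:onepoint}, $\spd(\cH)\ge1$. We also assume that $\cX$ is finite; Appendix~\ref{sec:appendix} extends the result to countable domains. The proof rests on two lemmas, which are proved at the end of the section.

\begin{lemma}[Duality]\label{lem:dual}
The class $\cH$ has a $(0.251,\,0.001)$-agreeing learner with $O(\spd(\cH))$ samples.
\end{lemma}

\begin{lemma}[Boosting]\label{lem:boost}
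For all $0<\alpha,\eta\le1/2$, there is a smooth learner of energy $O(\spd(\cH)\log^2(1/\alpha)/\eta)$ whose loss at every realizable $u$ is at most $\alpha\|u\|^2+\eta$.
\end{lemma}

Put $\beta=\eps/100$, and let $\Psi$ be the learner of Lemma~\ref{lem:boost} with $\alpha=\eta=\beta/2$. Its loss at every realizable $u$ is at most $\beta$. Choose a $C^1$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\sqrt{2\beta}]$ and $0$ on $[2\sqrt\beta,\infty)$, with $|\chi'|\le2/\sqrt\beta$. We suppress inaccurate outcomes by setting
\[
F_a(u)=\Psi_a(u)\,\chi\big(\sqrt{\er_u(h_a)}\big).
\]
The function $\sqrt{\er_u(h_a)}$ is the norm of a coordinate projection of $u$, so it is $1$-Lipschitz, and it is smooth wherever it is positive. Hence $F$ is $C^1$, and its energy is at most twice that of $\Psi$ plus $8/\beta$. Call this bound $J$, so that
\[
1/\eps\le J=O(\spd(\cH)\log^2(1/\eps)/\eps).
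\]
By Markov's inequality, $\|F(u)\|^2\ge1/2$ at every realizable $u$.

The algorithm has two stages.
\begin{enumerate}
\item Take a sample $S$ of size $n=\lceil6400J/\rho^2\rceil$ and use the weights $p_i=1/n$. Draw a uniform $\theta\in[0,1]^n$ from the seed. Use correlated sampling to draw $a$ with probability proportional to $F_a(u(S,\theta))^2$, and let $\hat h=h_a$.
\item Test $\hat h$ on $O(\log(1/(\delta\rho))/\eps)$ fresh examples, and output it if its error on them is at most $3\eps/4$. Otherwise, output a member of $\cH$ that is consistent with a further $O((\VC(\cH)\log(1/\eps)+\log(1/\delta))/\eps)$ examples.
\end{enumerate}
The total number of samples is as claimed, by~\eqref{eq:vc}. That inequality uses only the left half of Theorem~\ref{thm:sum}, whose proof does not depend on this section.

\paragraph{Replicability.}
Consider two runs of the first stage, with samples $S,S'$ and results $\hat h,\hat h'$. Apply (F3) for each fixed $\theta$, with $G_i(S)=F(u(S,\theta^{(i)}))$, and then apply Lemma~\ref{lem:masses}. We obtain
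\[
\E\|F(u(S,\theta))-F(u(S',\theta))\|^2\le2J/n .
\]
By (F4), (F5) and $\|F\|^2\ge1/2$,
\[
\Pr[\hat h\ne\hat h']\le2\cdot2\sqrt2\cdot\sqrt{2J/n}=8\sqrt{J/n}\le\rho/10 .
\]

We next show that the test rarely fails. By Hoeffding's inequality, $\frac1n\sum_i\theta_i^2\ge1/4$ except with probability $e^{-n/72}$. Condition on such a $\theta$ and on $\hat h$, and suppose that $\er_\cD(\hat h)>\eps/2$. As $S'$ is independent of both, $n\er_{u(S',\theta)}(\hat h)$ is a sum of independent variables in $[0,1]$ with mean at least $n\eps/8$. By the Chernoff bound, $\er_{u(S',\theta)}(\hat h)\ge\eps/16>4\beta$ except with probability $e^{-n\eps/64}$. In that case the cutoff $\chi$ forces $\hat h'\ne\hat h$. Since $n\eps\ge6400/\rho^2$, it follows that
\[
\Pr[\er_\cD(\hat h)>\eps/2]\le\rho/10+e^{-n/72}+e^{-n\eps/64}\le\rho/5 .
\]
By the Chernoff bound again, a classifier with error at most $\eps/2$ fails the test with probability at most $\rho/10$. The final outputs thus differ with probability at most $\rho/10+2(\rho/5+\rho/10)\le\rho$.

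\paragraph{Correctness.}
A classifier with error more than $\eps$ passes the test with probability at most $\delta/2$, by the Chernoff bound. The consistent hypothesis has error more than $\eps$ with probability at most $\delta/2$~\cite{BEHW}. This proves Theorem~\ref{thm:upper} for finite domains, given the two lemmas.

\subsection{A Learner from Duality}
\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $\lambda=2\spd(\cH)$ and $k=\lceil8\cdot10^6\lambda\rceil$, and let $\cS$ be the finite set of realizable sequences of length $k$. Consider a classifier $h$ and real functions $f,f_1,\dots,f_k$ on $\cS$, where $f_i$ depends only on $S_{-i}$. To these we associate the vector $V\in\R^\cS$ with
\[
V(S)=k\sum_{i=1}^k\big(f(S)-f_i(S)\big)^2-\lambda f(S)^2\big(\tfrac14-\er_S(h)\big).
\]
No distribution $\mu$ on $\cS$ is $\lambda$-expanding with uniform weights. Take $h,f$ that violate~\eqref{eq:expanding} and let $f_i=\E_\mu[f\mid S_{-i}]$, with the value zero wherever this is undefined. This shows that every $\mu$ has a vector $V$ with $\langle\mu,V\rangle<0$.

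It follows that some finite convex combination of the vectors $V$ is negative in every coordinate. Otherwise their convex hull could be separated from the open negative orthant. The normal of the separating hyperplane would then be, after scaling, a distribution $\mu$ with $\langle\mu,V\rangle\ge0$ for all $V$.

Index the terms of this combination by $a\in A$, and absorb the square roots of the coefficients into the functions. We obtain classifiers $h_a$ and maps $F,F^1,\dots,F^k:\cS\to\R^A$, where $F^i$ depends only on $S_{-i}$, such that for every $S\in\cS$,
\[
k\sum_{i=1}^k\|F(S)-F^i(S)\|^2+\lambda\sum_aF_a(S)^2\er_S(h_a)<\frac\lambda4\|F(S)\|^2 .
\]
In particular $F(S)\ne0$. Let $G=F/\|F\|$ and $G^i=F^i/\|F^i\|$, where $G^i=0$ if $F^i=0$. By (F5), which remains true with this convention, every $S\in\cS$ satisfies
\[
\sum_{i=1}^k\|G(S)-G^i(S)\|^2\le\frac\lambda k
\qquad\text{and}\qquad
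\sum_aG_a(S)^2\er_S(h_a)\le\frac14 .
\]

The learner uses correlated sampling to output $h_a$ with probability $G_a(S)^2$. By (F3) and (F4), two runs differ with probability at most $2\sqrt{2\lambda/k}\le0.001$. By~\eqref{eq:gen}, its expected error is at most $0.251$.
\end{proof}

\subsection{Boosting a Smooth Learner}
\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Let $T$ be the least odd integer with $T\ge50\log(1/\alpha)$. Lemmas~\ref{lem:dual} and~\ref{lem:smooth} give a smooth learner $\Psi$ of energy $O(\spd(\cH)T/\eta)$ whose loss at every realizable $u$ is at most $0.4\|u\|^2+\eta/T$.

We run boost-by-majority~\cite{Freund} for $T$ rounds. Define
\[
\phi_t(j)=\Pr\big[j+\mathrm{Bin}(T-t,0.4)>T/2\big],
\qquad
w_t(j)=\phi_{t+1}(j+1)-\phi_{t+1}(j)\in[0,1].
\]
Conditioning on one trial shows that $\phi_t(j)=\phi_{t+1}(j)+0.4\,w_t(j)$. Suppose that $h_1,\dots,h_t$ have been drawn, and let $j_z$ be the number of them that err on $z$. Put $u_z'=\sqrt{w_t(j_z)}\,u_z$ and draw $h_{t+1}$ from $\Psi(u')$. After $T$ rounds, output the majority vote. Given the earlier outcomes, the factors $\sqrt{w_t(j_z)}$ do not depend on $u$. By Lemma~\ref{lem:compose}, the whole procedure is thus a smooth learner of energy $O(\spd(\cH)T^2/\eta)$.

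Let $u$ be realizable, so that every $u'$ is realizable too. Consider the potential $\sum_zu_z^2\phi_t(j_z)$. By Hoeffding's inequality, it starts at no more than $e^{-T/50}\|u\|^2\le\alpha\|u\|^2$. In round $t+1$ it changes by exactly $\er_{u'}(h_{t+1})-0.4\|u'\|^2$, which has expectation at most $\eta/T$. After round $T$ it equals $\er_u$ of the majority vote. The loss is therefore at most $\alpha\|u\|^2+\eta$.
\end{proof}

\section{Proof of the Direct Sum Theorem}
We use ensembles for one inequality and smooth learners for the other.
\directsum*
\begin{proof}
Summands with a single hypothesis have dimension zero. We omit them from the ensemble in Part 1 and predict them exactly in Part 2. We may thus treat all sums below as running over the summands with $|\cH_j|\ge2$. If there are none, the theorem is trivial.

\paragraph{Part 1.} For each $j$, take a $\lambda_j$-expanding ensemble $(p^j,\mu_j)$ for $\cH_j$ with $\lambda_j>0$, and let $\cE_j$ be its quadratic form. Put $\Sigma=\sum_j\sqrt{\lambda_j}$ and $q_j=\sqrt{\lambda_j}/\Sigma$. Let $S$ be the concatenation of independent sequences $S^j\sim\mu_j$, and give the $i$'th entry of $S^j$ the weight $q_jp_i^j$. This is an ensemble for the direct sum, and $\er_S(h)=\sum_jq_j\er_{S^j}(h)$.

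Apply~\eqref{eq:expanding} in block $j$ with the other blocks $S^{-j}$ fixed. Since $\lambda_j/q_j=q_j\Sigma^2$, we get
\begin{align*}
\cE(f)=\sum_j\frac1{q_j}\E\big[\cE_j\big(f(\,\cdot\,,S^{-j})\big)\big]
&\ge\sum_j\frac{\lambda_j}{q_j}\E\Big[f(S)^2\big(\tfrac14-\er_{S^j}(h)\big)\Big]\\
&=\Sigma^2\,\E\Big[f(S)^2\big(\tfrac14-\er_S(h)\big)\Big].
\end{align*}
So the ensemble is $\Sigma^2$-expanding. Taking suprema proves the left inequality.

\paragraph{Part 2.} An ensemble involves finitely many points, so we may assume that all domains are finite. We may also assume that $\Sigma=\sum_j\sqrt{\spd(\cH_j)}$ is finite. Let $\alpha=1/2000$ and $\eta_j=\alpha\sqrt{\spd(\cH_j)}/\Sigma$. Write $u^j$ for the part of $u$ on the $j$'th domain. Run the learner of Lemma~\ref{lem:boost} for $\cH_j$, with parameters $\alpha$ and $\eta_j$, on $u^j$, and concatenate the resulting classifiers.

At a realizable $u$, the loss is at most $\sum_j(\alpha\|u^j\|^2+\eta_j)\le2\alpha=10^{-3}$. By Lemma~\ref{lem:compose}, the energy is
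\[
O\Big(\sum_j\spd(\cH_j)/\eta_j\Big)=O(\Sigma^2).
\]
Lemma~\ref{lem:test} gives the right inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:halfspaces}]
Let $\mathcal T$ be the class of thresholds $t\mapsto\one\{t\le s\}$ on $\{1,\dots,N\}$, where $0\le s\le N$. We use two known results. First, a $0.01$-replicable learner with $n$ samples, error $1/16$ and sufficiently small constant failure probability yields a $(0.1,\delta')$-differentially private $(1/16,1/16)$-learner with $O(n\log(1/\delta'))$ samples~\cite[Theorem~3.1]{BGH}. Second, such a private learner for $\mathcal T$, with $n'$ samples and $\delta'=O(1/(n'^2\log n'))$, must have $n'=\Omega(\log^*N)$~\cite[Theorem~1]{ALMM}. Together they give $n\log(2n)=\Omega(\log^*N)$. By Theorem~\ref{thm:upper},
\[
\spd(\mathcal T)=\Omega(\log^*N/\log\log^*N).
\]

Now restrict the domain to the points $te_j$ with $1\le t\le N$ and $1\le j\le d$. Both the box $\prod_j[0,s_j]$ and the halfspace $\sum_jx_j/(s_j+1/2)\le1$ contain $te_j$ exactly when $t\le s_j$. Both restricted classes therefore contain the direct sum of $d$ copies of $\mathcal T$. Theorems~\ref{thm:sum} and~\ref{thm:lower} complete the proof.
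\end{proof}

\appendix
\section{Deferred Proofs}\label{sec:appendix}
Restricting the domain does not increase $\spd$. The following lemma therefore extends Theorem~\ref{thm:upper} from finite to countable domains.

\begin{lemma}
Let $\cX$ be countable. If every restriction of $\cH$ to a finite set has a $\rho$-replicable $(\eps/2,\delta)$-learner with $n$ samples, then $\cH$ has a $\rho$-replicable $(\eps,\delta)$-learner with $n$ samples.
\end{lemma}
\begin{proof}
The set of all maps $\omega:\cZ^n\to\{0,1\}^\cX$ is compact and metrizable in the product topology. Let $\cX_1\subseteq\cX_2\subseteq\cdots$ be finite sets with union $\cX$. The learner for $\cX_j$, extended by zeros, is a random such map. Call its distribution $\nu_j$. After passing to a subsequence, $\nu_j$ converges weakly to some $\nu$. Our learner draws $\omega\sim\nu$ as its seed and outputs $\omega(S)$.

Fix a realizable $\cD$, and define
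\[
\phi_1(\omega)=\Pr_{S,S'\sim\cD^n}[\omega(S)=\omega(S')],
\qquad
\phi_2(\omega)=\Pr_{S\sim\cD^n}[\er_\cD(\omega(S))\le\eps].
\]
Each is a uniformly convergent nonnegative combination of indicators of closed sets, and hence is bounded and upper semicontinuous. By the portmanteau theorem, $\E_\nu\phi_i\ge\limsup_j\E_{\nu_j}\phi_i$. The distribution $\cD$ conditioned on $\cX_j$ converges to $\cD$ in total variation. So the right-hand side is at least $1-\rho$ for $i=1$ and at least $1-\delta$ for $i=2$.
\end{proof}

\end{document}
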